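# Semiparametric Bernstein–von Mises theorem without smoothness: exact coverage in curve alignment and the threshold 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two copies of an unknown periodic curve, one of them shifted, are observed in Gaussian white noise. We construct a prior, depending only on the noise level, whose credible intervals for the shift have asymptotically exact coverage, uniformly over all curves in an $L^2$-ball with first harmonic bounded away from zero. No smoothness is assumed. The posterior need not be Gaussian: it merges with the posterior of a parametric experiment with a known template.

For curves with nonzero first harmonic, the same prior satisfies the efficient Bernstein–von Mises theorem whenever the Fisher information is finite. It also does so, at the faster rate $n^{-3/(2+4\beta)}$ and with the optimal constant, for power-law spectra of regularity $\beta\in(1/4,1)$, where it merges with the oracle posterior that knows the spectral law. For $0<\beta<1/4$, every prior that merges with this oracle has worst-case coverage tending to zero.

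*Key words and phrases:* Bernstein–von Mises theorem, credible intervals, curve alignment, infinite Fisher information.

*AMS Classification:* 62G15, 62G20, 62F15.

## 1 Introduction

The Bernstein–von Mises (BvM) theorem is the main frequentist justification of Bayesian credible intervals. Its semiparametric versions [2, 4, 7] start from a local quadratic expansion of the likelihood. They then require enough regularity of the nuisance parameter, and enough agreement between the nuisance and the prior, for a bias term to vanish. These conditions bear on the unknown truth, and adaptive priors can violate them [7]. One would prefer a prior whose intervals are valid whatever the regularity of the nuisance, and as short as that regularity allows.

We study this question in the model of Castillo [5]. One observes $X=(Y,Z)$, where

$$dY(x)=f(x)\,dx+n^{-1/2}dW_1(x),\qquad dZ(x)=f(x-\theta)\,dx+n^{-1/2}dW_2(x),\qquad x\in[0,1].$$

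Here $W_1,W_2$ are independent Brownian motions, and $f$ is real, 1-periodic, square integrable and of mean zero. The shift $\theta$ lies on the circle, identified with $[-1/2,1/2)$. The true parameter is $(\theta_0,f_0)$, with $|\theta_0|\le\tau$ for a fixed $\tau\in(0,1/2)$.

It is shown in [5] that two nearly identical Gaussian priors can behave in opposite ways here: one satisfies the BvM theorem, and the other is not $\sqrt n$-consistent. The positive result is verified there for curves of regularity above $3/2$. Curves of regularity below 1 are mentioned as an interesting case outside the theory. For them the Fisher information is infinite and the least favorable direction $-f_0'/2$ is not in $L^2$.

Write $f_k=\int_0^1f(x)e^{-2\pi ikx}dx$ and, for $R\ge2$,

$$\mathcal F(R)=\{f:\ \|f\|_2\le R,\ |f_1|\ge1/R\}.$$

The bound on $f_1$ makes $\theta$ identifiable. For a prior $\Pi$, let $\Pi(\cdot\,|X)$ denote the marginal posterior of $\theta$. For $\alpha\in(0,1)$, the equal-tailed credible interval is

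$$C_\alpha(\Pi)=\{\theta:\ \Pi([-\tfrac12,\theta]\,|X)\ge\alpha/2,\ \ \Pi([\theta,\tfrac12)\,|X)\ge\alpha/2\}.$$

Our main theorem has the following consequence.

**Proposition 1.** *Let $\Pi_n$ be the prior of Section 2.2. For every $R\ge2$ and $\alpha\in(0,1)$,*

$$\sup_{|\theta_0|\le\tau,\ f_0\in\mathcal F(R)}\big|P_{\theta_0,f_0}(\theta_0\in C_\alpha(\Pi_n))-(1-\alpha)\big|\to0.$$

The intervals are neither inflated nor recentered. Such a result cannot rest on a normal approximation. Take $f_0(x)=\cos2\pi x+\cos2\pi mx$ with $m=\lfloor n^{2/3}\rfloor$. The first harmonic locates $\theta$ to within $n^{-1/2}$. The second locates it to within $n^{-7/6}$, but only modulo $1/m$, so the likelihood is a comb with many teeth. Theorem 1 replaces the normal limit by one that covers such cases. Theorems 2 and 3 show that uniform validity costs no efficiency for power-law spectra of regularity between $1/4$ and $1$, and that below $1/4$ no prior can have both properties.

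Several earlier works are close to ours.

* Castillo and Cator [6] obtain frequentist rates faster than $n^{-1/2}$ for the center of symmetry of a non-differentiable signal.
* For stationary Gaussian signals with known spectrum, the optimal weights and the information formula used below go back to Knapp and Carter [14]. Koike [15] proves local asymptotic normality at rate $n^{-3/4}$ for a lag between correlated Brownian motions in noise.
* Dalalyan [8] uses blockwise Stein weights to estimate the shift of a smooth signal.
* The recent BvM theorems of Magra and van der Vaart [16] and Serra [19] treat related models with finite information. The latter exploits stationarity of the prior, as we do.

We know of no earlier coverage theorem for the posterior of a shift that is uniform over a class like $\mathcal F(R)$.

Section 2 introduces the prior and states and discusses the results. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4. The appendix, Section 5, checks the examples and the contraction rate for the curve.

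## 2 The posterior in the curve alignment model

### 2.1 Semiparametric structure

For $k\ge1$ set

$$y_k=\sqrt n\int_0^1e^{-2\pi ikx}dY(x),\qquad z_k=\sqrt n\int_0^1e^{-2\pi ik(x-\theta_0)}dZ(x),$$

$$u_k=\frac{y_k+z_k}{\sqrt2}=a_k+\xi_k,\qquad d_k=\frac{z_k-y_k}{\sqrt2},\qquad a_k=\sqrt{2n}\,f_{0,k}.$$

The variables $\xi_k,d_k$ are independent and standard complex normal, with $E|\xi_k|^2=1$. Define real variables $\eta_k,\eta_k'$ by $\eta_k+i\eta_k'=\sqrt2\,i\bar u_kd_k/|u_k|$. They are independent $\mathcal N(0,1)$, and independent of $u=(u_k)$.

We parametrize the shift by $t=2\pi(\theta-\theta_0)$, reduced to $[-\pi,\pi)$, and put

$$u_k(t)=(y_k+e^{ikt}z_k)/\sqrt2,\qquad c_k(t)=1-\cos kt.$$

The likelihood of $(\theta,f)$ is $\exp\sum_k\{2\sqrt{2n}\,\mathrm{Re}(\bar f_ku_k(t))-2n|f_k|^2\}$. Expanding the square gives

$$|u_k(t)|^2-|u_k|^2=-\tfrac12(|u_k|^2-|d_k|^2)\,c_k(t)+\tfrac1{\sqrt2}|u_k|\,\eta_k\sin kt. \tag{1}$$

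### 2.2 Prior

Let

$$L=\log n,\qquad \ell=\lceil L^{20}\rceil,\qquad J=\lfloor n/\ell\rfloor,\qquad q_*=\ell(1+1/L),\qquad m(q)=\int_0^1(1-w)^\ell e^{wq}dw.$$

Group the frequencies into blocks $B_j=\{(j-1)\ell+1,\dots,j\ell\}$, $j\le J$. Under $\Pi_n$, the shift is uniform on the circle and independent of $f$. The curve is drawn as follows, independently over blocks.

* With probability $m(q_*)/(1+m(q_*))$ set $w_j=0$. Otherwise draw $w_j$ uniformly from $(0,1)$.
* Given $w_j$, the $f_k$, $k\in B_j$, are independent centered complex normal with variance $w_j/\{2n(1-w_j)\}$.

For $k>J\ell$ set $f_k=0$. This stationary prior combines block thresholding [3], block priors [9] and the uniform shrinkage prior of [20].

Let $Q_j(t)=\sum_{k\in B_j}|u_k(t)|^2$ and $q_j=Q_j(0)$. Integrating out $f$ shows that the posterior density of $t$ is proportional to $e^{\Lambda(t)}$, where

$$\Lambda(t)=\sum_{j\le J}\{\psi(Q_j(t))-\psi(q_j)\},\qquad\psi(q)=\log\{1+m(q)/m(q_*)\}. \tag{2}$$

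### 2.3 A parametric experiment

Call block $j$ *active* if $q_j\ge q_*-L^3$, and let $\mathcal A$ be the set of active blocks. Put $\hat w_j=1-\ell/q_j$ and define a template $\hat f$ by

$$\hat f_k=\hat w_ju_k/\sqrt{2n}\quad(k\in B_j,\ j\in\mathcal A),\qquad\hat f_k=0\quad\text{otherwise}.$$

This is a thresholded James–Stein estimate based on the correctly aligned curves. Like the centering in the usual BvM theorem, it depends on $\theta_0$ and serves only to describe the limit.

We have $dZ(x)-dY(x-\theta_0)=\sqrt{2/n}\,dW(x)$, where $W$ is a Brownian motion independent of $u$. Given $u$, the process

$$dV(x)=\hat f(x-\theta_0)\,dx+\sqrt{2/n}\,dW(x)$$

is therefore an observation from a parametric shift model with *known* template $\hat f$. Let $\Pi^*$ be the posterior in this model under the uniform prior. With $b_k=\sqrt n|\hat f_k|$, its density in $t$ is proportional to $e^{\Lambda^*(t)}$, where

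$$\Lambda^*(t)=\sum_kb_k\{\eta_k\sin kt-\eta_k'c_k(t)\}-H(t),\qquad H(t)=\sum_kb_k^2c_k(t). \tag{3}$$

### 2.4 Main results

We write $\|\cdot\|$ for the total variation distance.

**Theorem 1.** *For every $R\ge2$ there is $C=C(R,\tau)$ such that, for large $n$, uniformly over $|\theta_0|\le\tau$ and $f_0\in\mathcal F(R)$,*

$$E_{\theta_0,f_0}\|\Pi_n(\cdot\,|X)-\Pi^*\|\le\frac C{\sqrt{\log n}},$$

$$\sup_{0\le s\le1}\Big|P_{\theta_0,f_0}\big(\Pi_n([-\tfrac12,\theta_0]\,|X)\le s\big)-s\Big|\le\frac C{\sqrt{\log n}}.$$

The second bound gives Proposition 1. To discuss efficiency for rough curves, we use the following condition, with parameters $\beta\in(0,1)$ and $A>0$.

**Condition (S).** The curve $f$ belongs to $\mathcal S(\beta,A)$ if $f_1\ne0$ and, as $k_0\to\infty$,

$$\max_{\log^2k_0\le k_1\le k_0}\Big|\frac1{k_1}\sum_{k_0<k\le k_0+k_1}k^{1+2\beta}|f_k|^2-A\Big|\to0.$$

Let $\pi^{\beta,A}$ be the law under which the $f_k$ are independent centered complex normal with variances $Ak^{-1-2\beta}$. Up to scale, this is the stationary prior of [5]. It gives mass one to $\mathcal S(\beta,A)$, see Section 5. For $1/4<\beta<1$ set

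$$\mathcal I_n=\frac{2\pi^3\,(2An)^{3/(1+2\beta)}}{(1+2\beta)\,\sin\!\big(\pi\frac{2-2\beta}{1+2\beta}\big)}.$$

**Theorem 2.** *(i) Suppose that $f_{0,1}\neq0$ and $\sum_kk^2|f_{0,k}|^2<\infty$. Let $\tilde I=\|f_0'\|_2^2/2$ and $\Delta=\|f_0'\|_2^{-2}\int_0^1\{f_0'(x)dW_1(x)-f_0'(x-\theta_0)dW_2(x)\}$. Then*

$$E_{\theta_0,f_0}\big\|\Pi_n(\cdot\,|X)-\mathcal N\big(\theta_0+\Delta/\sqrt n,\ (n\tilde I)^{-1}\big)\big\|\to0.$$

*(ii) Suppose that $f_0\in\mathcal S(\beta,A)$ with $1/4<\beta<1$. Then, for variables $\Delta_n$ converging in law to $\mathcal N(0,1)$,*

$$E_{\theta_0,f_0}\big\|\Pi_n(\cdot\,|X)-\mathcal N\big(\theta_0+\Delta_n/\sqrt{\mathcal I_n},\ \mathcal I_n^{-1}\big)\big\|\to0.$$

Part (i) is the efficient BvM theorem of [5], here for all curves with finite information and nonzero first harmonic.

Let $\Pi^{\beta,A}$ be the product of the uniform law and $\pi^{\beta,A}$. We call its posterior the *oracle*. For curves drawn from $\pi^{\beta,A}$, it yields the best equivariant procedure for every invariant loss. Say that a sequence of priors $\Pi_n'$ on $(\theta,f)$ is *efficient at $(\beta,A)$* if, for every $|\theta_0|\le\tau$,

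$$\int E_{\theta_0,f}\|\Pi_n'(\cdot\,|X)-\Pi^{\beta,A}(\cdot\,|X)\|\,d\pi^{\beta,A}(f)\to0.$$

**Theorem 3.** *(i) If $1/4<\beta<1$ and $A>0$, then $\Pi_n$ is efficient at $(\beta,A)$. Moreover, let $\rho$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $\hat\theta_n$ satisfies*

$$\sup_{|\theta_0|\le\tau,\ f_0\in\mathcal S(\beta,A)}\ \limsup_n\ E_{\theta_0,f_0}\,\rho\big(\sqrt{\mathcal I_n}(\hat\theta_n-\theta_0)\big)\ \ge\ E\rho(\mathcal N(0,1)),$$

*and the posterior median under $\Pi_n$ attains equality.*

*(ii) Let $0<\beta<1/4$ and $A>0$. There is $R$ such that every sequence of priors $\Pi_n'$ that is efficient at $(\beta,A)$ satisfies, for all $\alpha\in(0,1)$ and $|\theta_0|\le\tau$,*

$$\inf_{f_0\in\mathcal F(R)}P_{\theta_0,f_0}(\theta_0\in C_\alpha(\Pi_n'))\to0.$$

The prior also recovers the curve at the minimax rate, with no logarithmic loss.

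**Proposition 2.** *If $f_{0,1}\ne0$ and $\sum_kk^{2\beta}|f_{0,k}|^2<\infty$ for some $\beta>0$, then for every $M_n\to\infty$ the posterior probability under $\Pi_n$ of $\{\|f-f_0\|_2>M_nn^{-\beta/(2\beta+1)}\}$ tends to zero in probability.*

### 2.5 Discussion

*The form of the limit.* The classical theorem reduces a semiparametric problem to a Gaussian location experiment, described by one number, the efficient information. Theorem 1 reduces it to a known-template experiment, described by a function, $H$. The Gaussian limit is recovered when $H$ is nearly quadratic on the region carrying the posterior. The doubled noise variance in $V$ is the usual loss of information.

*No self-similarity is needed for coverage.* Adaptive credible sets for a curve require restrictions such as the polished tail condition [21]. The shift is different because, at the true alignment, the difference of the two observations is pure noise. Condition (S) is used only to identify the shape and width of the limit.

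*Why 1/4.* For $\beta>1/4$, the information is carried by frequencies whose signal-to-noise ratio is of order one, and the spectrum there can be learned. For $\beta<1/4$, the oracle draws on frequencies whose presence cannot be consistently detected. Its log-density then converges to a fractional Brownian motion with drift (Lemma 5), a type of limit known from parametric cusp models [11]. If those frequencies are absent, the oracle stays narrow and misses the truth.

*Scope.* The prior depends on $n$. The exponent 20 has not been optimized, and we make no claim for moderate $n$. Efficiency at $\beta=1/4$ is left open, and for $\beta\le1/4$ we prove validity of $\Pi_n$ but not an optimal rate. The bound of Theorem 3(i) concerns the whole class $\mathcal S(\beta,A)$. Subclasses with more structure, such as step functions, can allow faster rates.

## 3 Proof of Theorem 1

We linearize each term of (2). The difficulty comes from the *critical* blocks

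$$\mathcal C=\{j:\ |q_j-q_*|\le L^3\}\subset\mathcal A,$$

where $\psi$ bends sharply. There may be polynomially many of them, and we must exclude that they decide between two distant modes. Lemmas 2 and 3 do this. They are stated after the main argument, together with Lemma 1 on the function $\psi$.

Constants $c,C$ depend only on $R$ and $\tau$, and $n$ is large. Put

$$T=L^{3/2},\qquad\lambda=\ell/L^2,\qquad S_j=\sum_{k\in B_j}|a_k|^2,\qquad g_j(t)=T\{1-e^{-\lambda c_{j\ell}(t)/T}\}.$$

**Step 1. A good event.** Let $\mathcal G$ be a grid of mesh $n^{-10}$ in $[-\pi,\pi]$, and let $F(v)=\sum_j\psi(\sum_{k\in B_j}|v_k|^2)$. Let $\Omega_n$ be the event on which the following hold.

(a) $|u_1|^2\ge n/R^2$. For all $j$, $|q_j-\ell-S_j|\le C\sqrt{L(\ell+S_j)}$, and both $\sum_{B_j}|d_k|^2$ and $\sum_{B_j}|\xi_k|^2$ are within $C\sqrt{\ell L}$ of $\ell$.

(b) For $t\in\mathcal G$, each linear combination of the $\eta_k,\eta_k'$ used below is bounded in absolute value by $C\sqrt L$ times its conditional standard deviation given $u$. There are polynomially many such combinations, and their coefficients depend only on $u$ and $t$.

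(c) $|F(u(t))-EF(u(t))|\le n^{0.55}$ for $t\in\mathcal G\cup\{0\}$.

(d) $\sum_{j\in\mathcal C}g_j(t)\le L^{-4}\{1+\sum_{j\in\mathcal A}g_j(t)\}$ for all $t$.

Gaussian and chi-square tail bounds show that (a) and (b) fail with probability $O(1/n)$. For (c), $u(t)$ is a standard complex Gaussian vector plus a mean of norm $O(\sqrt n)$, and $|\nabla F(v)|\le2|v|$. The dimension-free Gaussian inequality $\|F-EF\|_p\le C_p\|\nabla F\|_p$ of [17] gives $\|F-EF\|_p\le C_p'\sqrt n$. Markov's inequality with $p=300$ and a union bound handle (c). Lemma 3 handles (d). Thus $P(\Omega_n^c)\le CL^{-1/2}$.

We now work on $\Omega_n$. By (a), $\sum_jq_j\le Cn$, the functions $\Lambda,\Lambda^*,H,Q_j$ are $n^3$-Lipschitz, and $1\in\mathcal A\setminus\mathcal C$. Also,

$$S_j\ge\ell/(2L)\quad\text{and}\quad q_j-\ell\le2S_j\qquad(j\in\mathcal A). \tag{4}$$

Define

$$\gamma_j(t)=q_j^{-1}\sum_{k\in B_j}|u_k|^2c_k(t),\qquad h_j(t)=\tfrac12\hat w_j^2q_j\gamma_j(t).$$

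Then

$$H(t)=\sum_{j\in\mathcal A}h_j(t)\ \ge\ h_1(t)\ \ge\ cnt^2. \tag{5}$$

In Steps 2–5, $t$ is a nonzero point of $\mathcal G$.

**Step 2. Distant shifts.** The variable $Q_j(t)$ is a scaled noncentral chi-square with mean $\ell+\sum_{B_j}|a_k|^2(1-c_k(t)/2)$. It is therefore stochastically smaller than $q_j$, and $E\psi(Q_j(t))\le E\psi(q_j)$. For $j=1$, Lemma 1(a) and Jensen's inequality improve this to

$$E\psi(Q_1(t))-E\psi(q_1)\le-|a_1|^2c_1(t)/2+C\ell L.$$

With (c), we get $\Lambda(t)\le-cn^{3/5}$ whenever $|t|>n^{-1/5}$.

**Step 3. Expansion within a block.** From now on let $|t|\le n^{-1/5}$. Call block $j$ *resonant* if $|\sin(kt/2)|\le\ell^2|t|$ for all $k\in B_j$. Set $\kappa_j=2\ell^4t^2$ for resonant blocks and $\kappa_j=0$ otherwise. Since $c_k=2\sin^2(kt/2)$ and $|\sin(kt/2)|$ varies by at most $\ell|t|/2$ over a block,

$$|c_k-\gamma_j|\le2\gamma_j/\ell+\kappa_j\qquad(k\in B_j). \tag{6}$$

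A frequency in a resonant block lies within $\pi\ell^2$ of $(2\pi/|t|)\mathbb Z$. At most $C\ell^2(1+n|t|)$ integers in $[1,n]$ do so. By (5),

$$\max_j\ell\kappa_j\le1,\qquad\ell\sum_j\kappa_j\le C\ell^7n^{4/5}t^2\le n^{-1/6}h_1. \tag{7}$$

Let $\delta_j=Q_j(t)-q_j$ and $\nu_j=2^{-1/2}\sum_{B_j}|u_k|\eta_k\sin kt$. Given $u$, the $\nu_j$ are independent and centered normal, with variances at most $q_j\gamma_j$. From (1), (6), (a) and (b),

$$\delta_j=-\tfrac12(q_j-\ell)\gamma_j+\nu_j+O(\sqrt{\ell L}\,\gamma_j+\ell\kappa_j),\qquad|\nu_j|\le C\sqrt{Lq_j\gamma_j}. \tag{8}$$

Suppose that $q_j-\ell\ge\ell/(2L)$, as is the case for active blocks. Then $\hat w_j\ge1/(3L)$, and (8) becomes

$$\hat w_j\delta_j=-h_j+\hat w_j\nu_j+O(L^{-8}h_j+\ell\kappa_j),\qquad|\hat w_j\nu_j|\le C\sqrt{Lh_j}. \tag{9}$$

**Step 4. The contribution of each block.** Let $D_j=\psi(Q_j(t))-\psi(q_j)$ and $\mathcal L=\{1\}\cup\{j\in\mathcal A:h_j\le T\}$.

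*Inactive blocks.* If $q_j-\ell\ge\ell/(2L)$, then (9) gives $\hat w_j\delta_j\le CL$, so $\delta_j\le CL^2$. Otherwise (8) and $\gamma_j\le2$ give $Q_j(t)\le\max(q_j,\ell)+C\sqrt{\ell L}$. In both cases $Q_j(t)\le q_*-2L^3/3$. By Lemma 1(b), $\sum_{j\notin\mathcal A}|D_j|\le1/n$.

*Blocks in $\mathcal L$.* For $j\ge2$, (9) gives

$$\hat w_j^2\delta_j^2\le C(Th_j+\ell\kappa_j),\qquad|\delta_j|\le CLT\le L^3/3.$$

Write $\psi'(q_j)=(1+\epsilon_j)\hat w_j$. If $j\notin\mathcal C$, Lemma 1(c) gives $|\epsilon_j|\le2L^{-19}$, and between $q_j$ and $Q_j(t)$ we have $\psi''\le C\ell/q_j^2\le CL^{-18}\hat w_j^2$. If $j\in\mathcal C$, Lemma 1(d) gives $|\epsilon_j|\le C$ and $\psi''\le C\hat w_j^2$ there. By Taylor's formula,

$$D_j=-h_j+(1+\epsilon_j)\hat w_j\nu_j+O\big(L^{-8}h_j+\ell\kappa_j+Th_j\mathbf 1_{j\in\mathcal C}\big). \tag{10}$$

This also holds for $j=1$, whatever the size of $h_1$. Indeed $q_1\ge cn$ and $h_1\le q_1\ell^2t^2$. So (9) gives $|\delta_1|\le q_1/2$ and $\delta_1^2\le C(q_1h_1+\ell\kappa_1)$, while the Taylor remainder is at most $C\ell\delta_1^2/q_1^2$.

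*Blocks in $\mathcal A\setminus\mathcal L$.* Here (9) gives $\delta_j\le-T/(2\hat w_j)$, so $D_j\le0$. If moreover $j\notin\mathcal C$, then $\psi'\ge\hat w_j/2$ on $[q_j-L^3/2,q_j]$. As $T/(2\hat w_j)\le L^3/2$ and $\psi$ is increasing, $D_j\le-T/4$.

**Step 5. Summation.** Put

$$\tilde H=\sum_{j\in\mathcal L}h_j+T|\mathcal A\setminus\mathcal L|,\qquad\tilde H_{\mathcal C}=\sum_{j\in\mathcal C}\min(h_j,T).$$

We have $h_j\ge c\lambda\gamma_j$ on $\mathcal A$ and $h_j\le C\lambda\gamma_j$ on $\mathcal C$. Also, $g_j$ is within a factor 2 of $\min(\lambda c_{j\ell},T)$. By (6),

$$g_j\le C\min(h_j,T)+\ell\kappa_j\ \ \text{on }\mathcal A,\qquad\min(h_j,T)\le C(g_j+\ell\kappa_j)\ \ \text{on }\mathcal C.$$

Hence (d) and (7) yield

$$\tilde H_{\mathcal C}\le CL^{-4}(1+\tilde H). \tag{11}$$

Suppose first that $H(t)>T$, so that $\tilde H\ge T$. The sum $\sum_{\mathcal L}(1+\epsilon_j)\hat w_j\nu_j$ has conditional variance at most $C\tilde H$. Step 4, (b), (7) and (11) give

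$$\Lambda(t)\le-\tilde H/4+C\sqrt{L\tilde H}+CL^{-5/2}(1+\tilde H)\le-T/8.$$

Suppose next that $H(t)\le T$. Then $\mathcal L=\mathcal A$ and $\tilde H_{\mathcal C}\le CL^{-5/2}$. Comparing (10) with (3),

$$\Lambda(t)-\Lambda^*(t)=\sum_{j\in\mathcal A}\epsilon_j\hat w_j\nu_j+\sum_kb_k\eta_k'c_k(t)+O(L^{-1}).$$

The first sum has conditional variance at most $CL^{-5/2}$. On active blocks $c_k\le CT/\lambda$, by (6) and (7), so the second has conditional variance at most $CT^2/\lambda$. By (b), $|\Lambda(t)-\Lambda^*(t)|\le CL^{-3/4}$.

**Step 6. Conclusion.** The Gaussian part of (3) has conditional variance $2H$. So $\Lambda^*(t)\le-T/2$ at every grid point with $H(t)>T$. By (5), this includes the distant points of Step 2.

Let $\mathcal T$ be the set of $t$ whose nearest grid point has $H\le T$. By the Lipschitz bounds,

$$|\Lambda-\Lambda^*|\le CL^{-3/4}\ \text{ and }\ H\le T+1\ \text{ on }\mathcal T,\qquad\max(\Lambda,\Lambda^*)\le-T/9\ \text{ off }\mathcal T. \tag{12}$$

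Both functions vanish at 0 and are $n^3$-Lipschitz, so $\int e^\Lambda$ and $\int e^{\Lambda^*}$ are at least $n^{-3}$. Both posteriors therefore give mass at most $1/n$ to $\mathcal T^c$, and their distance is at most $CL^{-3/4}$ on $\Omega_n$. This proves the first assertion.

For the second we use Pitman's argument [18], conditionally on $u$ with $\hat f_1\ne0$. Let $\hat\theta_1$ be the equivariant estimator that matches the phase of the first harmonic of $V$ to that of $\hat f$. Let $U$ be the $\Pi^*$-mass of the positively oriented arc from $\hat\theta_1+1/2$ to the true shift. By equivariance, the law of $U$ in the parametric model does not depend on the true shift. If that shift is drawn from the uniform prior, $U$ is uniform on $[0,1]$ by the probability integral transform. So $U$ is exactly uniform.

On $\Omega_n$ we have $|\hat\theta_1-\theta_0|\le1/4$, and $\Pi^*(|t|>n^{-1/5})\le1/n$ by (5) and (12). Hence $|U-\Pi_n([-\tfrac12,\theta_0]\,|X)|\le CL^{-3/4}$ on $\Omega_n$, which completes the proof. □

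**Lemma 1.** *Let $w(q)=1-\ell/q$. For large $n$, the function $\psi$ is positive and convex, $0\le\psi'\le1$, and $\psi'(q)\le w(q)$ for $q\ge\ell+\ell/(2L)$. Moreover:*

*(a) $q-q_*-(\ell+1)\log(1+q)\le\psi(q)\le q+1$ for $q\ge0$;*

*(b) $\psi(q)$ and $\psi'(q)$ are at most $e^{-cL^2}$ for $q\le q_*-L^3/2$;*

*(c) $|\psi'(q)-w(q)|\le2/q$ and $\psi''(q)\le2\ell/q^2$ for $q_*+L^3/2\le q\le n^2$;*

*(d) $\psi'(q)\le C/L$ and $\psi''(q)\le C/L^2$ for $|q-q_*|\le2L^3$.*

*Proof.* The function $\phi=\log m$ is convex, with $0\le\phi'\le1$. Integration by parts gives

$$\phi'(q)=1-\frac{\ell+1}q+\frac1{q\,m(q)}.$$

As $q\,m(q)$ increases, $\phi''\le(\ell+1)/q^2$. We have $m\ge1/(\ell+1)$, and $\phi'\ge c/L$ for $q\ge\ell+\ell/(4L)$. For $q\ge\ell+\ell/(2L)$ it follows that $m(q)\ge1$, and hence $w(q)-1/q\le\phi'(q)\le w(q)$. It also follows that $|\phi(q)-\phi(q_*)|\ge cL^2$ when $|q-q_*|\ge L^3/2$.

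With $P=m/(m+m(q_*))$, we have $\psi'=P\phi'$ and $\psi''=P\phi''+P(1-P)\phi'^2$. This gives the first assertions and (b)–(d). The upper bound in (a) follows from $m(q)\le e^q$ and $m(q_*)\ge1$. The lower bound is trivial for $q\le q_*$, and otherwise follows from $\psi(q)\ge\int_{q_*}^q\phi'$. □

The next lemma says that few summands of a sum such as $H$ can be influential, even if $t$ is chosen separately for each. Bounds of this kind underlie the sparsification of Cayley graphs [10, 1]. The use of a Gibbs measure is in the spirit of [12].

**Lemma 2.** *Let $G=\sum_iG_i$ be a finite sum of functions $G_i=\sum_k\alpha_{ik}c_k$ with $\alpha_{ik}\ge0$. If $G(t)\le M^2t^2$ on $[-\pi,\pi]$, with $M\ge2$, then*

$$\sum_i\sup_t\frac{G_i(t)}{1+G(t)}\le C\log^2M.$$

*Proof.* For $r\ge1$ let $\mu$ be the probability density on the circle proportional to $e^{-G/(2r)}$. Its normalizing constant is at least $c/M$. Its relative entropy with respect to the uniform law is nonnegative, so $\int G\mu\le Cr\log M$.

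Let $G(t)\le r$. Each $c_k$, and hence $G$, satisfies $G(s+t)+G(s-t)\le2G(s)+2G(t)$. As $\mu$ and $G$ are even,

$$\mathrm{KL}(\mu,\mu(\cdot+t))=\frac1{2r}\int\{G(s+t)-G(s)\}\mu(s)\,ds\le\frac12.$$

Pinsker's inequality gives $\int\min\{\mu(s),\mu(s+t)\}ds\ge1/2$. Integrating $G_i(t)\le2G_i(s)+2G_i(s+t)$ against this minimum gives $G_i(t)\le8\int G_i\mu$. Therefore

$$\sum_i\ \sup_{G(t)\le r}G_i(t)/r\le C\log M.$$

For every $t$ there is a power of two $r\in[1,2\pi^2M^2]$ with $G(t)\le r\le2(1+G(t))$. Summing over these $O(\log M)$ values of $r$ concludes the proof. □

**Lemma 3.** *Whatever $f_0$, property (d) of Step 1 fails with probability at most $CL^{-1/2}$.*

*Proof.* After a rotation, $q_j$ is the sum of a Gamma$(\ell-1)$ variable and an independent variable. The Gamma density $\varphi$ satisfies

$$\varphi(x+2L^3)/\varphi(x)=(1+2L^3/x)^{\ell-2}e^{-2L^3}\ge1-CL^{-13/2}$$

for $0<x\le\ell+C\sqrt{\ell L}$, a range of probability at least $1-n^{-3}$. Translating by $2L^3$ gives $P(q_j>q_*+L^3)\ge(1-CL^{-13/2})P(j\in\mathcal A)-n^{-3}$. Equivalently,

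$$P(j\in\mathcal C)\le CL^{-13/2}P(j\in\mathcal A)+n^{-3}.$$

The function $e^{-\lambda c_{j\ell}/T}$ is the characteristic function of a symmetric compound Poisson law on the integers. So the $g_j$ have the form required in Lemma 2, and $\sum_jg_j(t)\le n^4t^2$. For $j\in\mathcal A$ let

$$\sigma_j=\sup_t\frac{g_j(t)}{1+\sum_{i\in\mathcal A}g_i(t)}\le1.$$

Lemma 2 gives $\sum_{\mathcal A}\sigma_j\le CL^2$. The $\sigma_j$ depend on the data only through the set $\mathcal A$, and the $q_j$ are independent. Hence

$$E\sum_{j\in\mathcal C}\sigma_j=\sum_jE[\sigma_j\mathbf 1_{j\in\mathcal A}]\,P(j\in\mathcal C\mid j\in\mathcal A)\le CL^{-9/2}+n^{-2}.$$

By Markov's inequality, $\sum_{\mathcal C}\sigma_j\le L^{-4}$ with probability at least $1-CL^{-1/2}$. □

## 4 Proofs of Theorems 2 and 3

Constants may now depend on $f_0$, $\beta$ and $A$. Put

$$\hat I=\sum_kk^2b_k^2,\qquad\Delta_n=\hat I^{-1/2}\sum_kkb_k\eta_k.$$

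Given $u$, the variable $\Delta_n$ is standard normal on the event $\hat I>0$, whose probability tends to one. For power-law spectra we use the notation

$$p=1+2\beta,\qquad K=(2An)^{1/p},\qquad s_k=(K/k)^p,\qquad w_k^\circ=\frac{s_k}{1+s_k},\qquad e_k=\frac{s_k^2}{2(1+s_k)}.$$

If $1/4<\beta<1$, a Riemann sum gives

$$I:=\sum_kk^2e_k\sim\frac{K^3}2\int_0^\infty\frac{x^{2-p}}{1+x^p}dx=\frac{\mathcal I_n}{4\pi^2},\qquad\sum_{k>MK}k^2e_k\le CM^{1-4\beta}I\quad(M\ge1). \tag{13}$$

### 4.1 Gaussian limits

**Lemma 4.** *Let $f_{0,1}\ne0$. Suppose that for some $\bar k=\bar k_n$, with probability tending to one, $b_k=0$ for $k>\bar k$, $\hat I\ge L^{10}\bar k^2$, and $H(t)>T+1$ for $1/\bar k\le|t|\le\pi$. Then the posterior law of $x=\hat I^{1/2}t$ is at distance $o_P(1)$ from $\mathcal N(\Delta_n,1)$.*

*Proof.* For $|t|\le1/\bar k$ we have $H\ge x^2/3$. So $\mathcal T\subset\{|x|\le L\}$ by (12). On the latter set, $|kt|\le L^{-4}$ for all $k\le\bar k$. Hence $|H-x^2/2|\le L^{-6}$, and $\Lambda^*+H-x\Delta_n$ is conditionally centered normal with variance

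$$\sum_kb_k^2|e^{ikt}-1-ikt|^2\le L^{-6}.$$

A union bound over $\mathcal G$ and Lipschitz continuity give $\Lambda^*=x\Delta_n-x^2/2+o_P(1)$ uniformly on $|x|\le L$. This proves the claim for $\Pi^*$, and Theorem 1 transfers it to $\Pi_n$. □

*Proof of Theorem 2(i).* By (4), an active block satisfies $((j-1)\ell)^2\,\ell/(2L)\le\sum_kk^2|a_k|^2\le Cn$. In view of (5), Lemma 4 applies with $\bar k=C(n/L^{19})^{1/2}$.

For active $j$, (4) gives $\sum_{B_j}b_k^2=(q_j-\ell)^2/(2q_j)\le S_j$. Frequencies in a block $j\ge2$ differ by a factor at most 2, so

$$\sum_{k>\ell}k^2|\hat f_k|^2\le C\sum_{k>\ell}k^2|f_{0,k}|^2\to0.$$

On the first block, $\hat w_1=1-O(\ell/n)$ and $\sum_{k\le\ell}k^2|\xi_k|^2/n\le2\ell^3/n$. Thus $\|\hat f'-f_0'\|_2\to0$ in probability. By Parseval's identity,

$$4\pi^2\hat I=\frac n2\|\hat f'\|_2^2,\qquad\Delta_n=-\|\hat f'\|_2^{-1}\int_0^1\hat f'(x-\theta_0)\,dW(x).$$

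Since $W$ is independent of $\hat f$, we obtain $4\pi^2\hat I/n\to\tilde I$ and $\Delta_n-\tilde I^{1/2}\Delta\to0$ in probability. □

*Proof of Theorem 2(ii).* Work on $\Omega_n$. By (S), $S_j=(1+o(1))\ell s_k$ uniformly over $j>\ell$ and $k\in B_j$. By (4), no frequency above $\bar k=LK$ is active. Fix $M\ge1$ and consider three ranges.

* Blocks with $j>\ell$ that meet $[1,MK]$ have $q_j-\ell=(1+o(1))\ell s_k$, by (a). They are active, and uniformly over them
$$\hat w_j=(1+o(1))w_k^\circ,\qquad\sum_{B_j}b_k^2=(1+o(1))\sum_{B_j}e_k. \tag{14}$$
* Blocks beyond $MK$ have $\sum_{B_j}b_k^2\le2S_j^2/\ell\le C\sum_{B_j}e_k$, by (4).
* Frequencies $k\le\ell^2$ contribute at most $Cn\ell^4=o(I)$ to $\hat I$ and to $I$.

Letting $M\to\infty$ and using (13), we get $\hat I/I\to1$. In particular $\hat I\ge L^{10}\bar k^2$.

If $|t|\ge n^{-1/4}$, then $H(t)\ge c\sqrt n$ by (5). If $1/\bar k\le|t|\le n^{-1/4}$, put $k_0=\min(K,1/|t|)\ge n^{1/4}$. By (14), the blocks inside $[k_0/2,k_0]$ give $H(t)\ge ct^2k_0^3\ge ck_0/L^2>T+1$. Lemma 4 now gives the result. □

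### 4.2 The oracle posterior

Let $\bar P=\int P_{\theta_0,f}\,d\pi^{\beta,A}(f)$, with expectation $\bar E$. Under $\bar P$, the $u_k$ are independent centered complex normal with variances $1+s_k$. The oracle density of $t$ is proportional to $e^{\Lambda^\circ(t)}$, where

$$\Lambda^\circ(t)=\sum_kw_k^\circ\{|u_k(t)|^2-|u_k|^2\}.$$

For $\beta>1/4$ set $r=\sqrt I$, $b_k^\circ=w_k^\circ|u_k|/\sqrt2$ and $\Delta^\circ=r^{-1}\sum_kkb_k^\circ\eta_k$.

For $\beta<1/4$ set $r=K^{2p/(2p-1)}=(2An)^{2/(1+4\beta)}$ and, for $0<\varepsilon\le\infty$,

$$\Gamma_\varepsilon(x)=\frac12\int_0^\varepsilon v^{-2p}(1-\cos vx)\,dv.$$

Let $\mathbb B$ be the continuous centered Gaussian process with $\mathbb B(0)=0$ and $E(\mathbb B(x)-\mathbb B(x'))^2=2\Gamma_\infty(x-x')$. It is a fractional Brownian motion of index $\mathsf h=1/2+2\beta$.

**Lemma 5.** *Let $\beta\in(0,1)\setminus\{1/4\}$ and $Z_n(x)=\Lambda^\circ(x/r)$. Under $\bar P$, the processes $Z_n$ are tight in $C[-M,M]$ for each $M$, and*

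$$\lim_{M\to\infty}\limsup_n\ \bar E\,\Pi^{\beta,A}(r|t|>M\,|X)=0. \tag{15}$$

*If $\beta>1/4$, then $Z_n(x)-x\Delta^\circ+x^2/2\to0$ in probability, locally uniformly. If $\beta<1/4$, then $Z_n$ converges in law to $\mathbb B-\Gamma_\infty$ in each $C[-M,M]$.*

*Proof.* Let $H^\circ=\sum_ke_kc_k$. From (1), $\bar E\Lambda^\circ=-H^\circ$ and

$$\mathrm{Var}\{\Lambda^\circ(t)-\Lambda^\circ(t')\}=2H^\circ(t-t')+\sum_ke_k^2\{c_k(t)-c_k(t')\}^2. \tag{16}$$

As $\sqrt{c_k}$ is subadditive, the Cauchy–Schwarz inequality gives

$$\sum_ke_k|c_k(t)-c_k(t')|\le\sqrt{H^\circ(t-t')}\,\big(\sqrt{H^\circ(t)}+\sqrt{H^\circ(t')}\big).$$

Moreover $H^\circ(x/r)\le C|x|^\chi$ with $\chi=\min(2,1+4\beta)>1$. So $\bar E|Z_n(x)-Z_n(x')|^2\le C_M|x-x'|^\chi$ on $[-M,M]$, and Kolmogorov's criterion gives tightness.

We have $k^2e_k\le C\max(n,K^2)=o(r^2)$. Hence $\max_ke_kc_k(x/r)\to0$, and the last sum in (16) tends to zero at this scale.

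If $\beta>1/4$, then (13) and $K=o(r)$ give $H^\circ(x/r)\to x^2/2$ and

$$\mathrm{Var}\{Z_n(x)-x\Delta^\circ\}=\sum_ke_k|e^{ikx/r}-1-ikx/r|^2+o(1)\to0.$$

If $\beta<1/4$, then $e_k=(k/r)^{-2p}/\{2r(1+s_k)\}$, so $H^\circ(x/r)\to\Gamma_\infty(x)$ by dominated convergence. Any finite linear combination of values of $Z_n$ is a sum of independent Gaussian quadratic forms with uniformly small variances. Their fourth central moments are at most a constant times their squared variances. Lyapunov's theorem and (16) identify the finite-dimensional limits.

It remains to prove (15). Let $\omega_k=e_kc_k(t)$. The $k$th term of $\Lambda^\circ(t)$ is a Hermitian form in two standard complex normal variables, with mean $-\omega_k$ and variance $2\omega_k+\omega_k^2$. Its two eigenvalues therefore have sum $-\omega_k$ and product $-\omega_k$. By Fatou's lemma,

$$\bar Ee^{\Lambda^\circ(t)/2}\le\prod_k(1+\omega_k/4)^{-1}.$$

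For large $k_0$ and $|t|\le\pi$, one has $\sum_{k_0\le k\le2k_0}c_k(t)\ge ck_0\min(1,k_0^2t^2)$. Use this with $k_0=K$ if $\beta>1/4$, and with $k_0=\max(K,1/|t|)$ if $\beta<1/4$. Since $s_k^2/4\le e_k\le1/4$ for $k\ge K$,

$$\bar Ee^{Z_n(x)/2}\le e^{-c\min(|x|,K)},\qquad1\le|x|\le\pi r. \tag{17}$$

Let $\varphi$ be the oracle density of $x=rt$. By equivariance, the expectation in (15) is unchanged if $\theta_0$ is drawn uniformly from the circle. Then $\theta_0$ and a posterior draw are exchangeable given $X$. At the cost of a factor 2, we may thus assume that the draw has the smaller posterior density. For any $a>0$, this bounds the expectation by

$$2\bar E\int_{|x|>M}\varphi(x)\mathbf 1_{\varphi(x)\le\varphi(0)}dx\le2\bar P(\varphi(0)>a)+2a\int_{M<|x|\le\pi r}\bar Ee^{Z_n(x)/2}dx.$$

By Jensen's inequality, $\varphi(0)\le\exp(-\int_0^1Z_n)$, which is bounded in probability. Since $r\le K^2$, (17) gives (15). □

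*Proof of Theorem 3(i).* By Lemma 5, the oracle law of $rt$ is at distance $o_{\bar P}(1)$ from $\mathcal N(\Delta^\circ,1)$. Theorem 2(ii) applies to $\pi^{\beta,A}$-almost every curve. So efficiency follows once $\Delta_n-\Delta^\circ\to0$ in $\bar P$-probability. Conditioning on $u$, it suffices to show that

$$\sum_kk^2(b_k-b_k^\circ)^2=o_{\bar P}(I).$$

For $\ell^2<k\le MK$, (14) gives $b_k=(1+o(1))b_k^\circ$. The other frequencies are negligible as $n$ and then $M$ tend to infinity. For $b_k$ this was shown in the proof of Theorem 2(ii). For $b_k^\circ$ it follows from $\bar E(b_k^\circ)^2=e_k$ and (13).

For the lower bound, draw $\theta_0$ uniformly from $[-\tau,\tau]$ and $f_0$ from $\pi^{\beta,A}$. The resulting posterior is the oracle conditioned on $[-\tau,\tau]$. It is asymptotically normal in total variation, with variance $\mathcal I_n^{-1}$. By Anderson's lemma, the Bayes risk of any estimator is at least $E\rho(\mathcal N(0,1))-o(1)$. As $\rho$ is bounded, the reverse Fatou lemma gives the stated inequality.

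Finally, by Theorem 2(ii) the posterior median equals $\theta_0+(\Delta_n+o_P(1))/\sqrt{\mathcal I_n}$, so it attains the bound. □

*Proof of Theorem 3(ii).* Fix $\varepsilon>0$. Draw $f$ from $\pi^{\beta,A}$, delete its frequencies above $\varepsilon r$, and let $\bar P_\varepsilon$ be the resulting law of the data. Then

$$\bar E\Big(\frac{d\bar P_\varepsilon}{d\bar P}\Big)^2=\prod_{k>\varepsilon r}\frac{(1+s_k)^2}{1+2s_k}\le\exp\sum_{k>\varepsilon r}s_k^2=O(1).$$

So $\bar P_\varepsilon(E)\le C_\varepsilon\bar P(E)^{1/2}$ for every event $E$. Tightness of $Z_n$, the bound (15), and the merging of the posterior of $\Pi_n'$ with the oracle therefore all persist under $\bar P_\varepsilon$.

Couple the two laws by replacing $u_k$ with $u_k/\sqrt{1+s_k}$ for $k>\varepsilon r$. By (1), this adds to $Z_n(x)$ a variable with mean $\sum_{k>\varepsilon r}e_kc_k(x/r)\to\Gamma_\infty(x)-\Gamma_\varepsilon(x)$ and variance $O(\sum_{k>\varepsilon r}s_k^4)=O(1/r)$. Hence $Z_n$ converges in law to $\mathbb B-\Gamma_\varepsilon$ under $\bar P_\varepsilon$.

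We have $\Gamma_\varepsilon(x)=\varepsilon^{-2\mathsf h}\Gamma_1(\varepsilon x)$ and $\Gamma_1(x)\ge c\min(x^2,|x|^{2\mathsf h})$, while almost surely $\mathbb B(x)=o(|x|^{2\mathsf h})$ at infinity. The variable

$$U_\varepsilon=\int_{-\infty}^0e^{\mathbb B-\Gamma_\varepsilon}\Big/\int_{-\infty}^\infty e^{\mathbb B-\Gamma_\varepsilon}$$

is thus well defined, and the oracle mass of $[-\tfrac12,\theta_0]$ converges to it in law. Consequently,

$$\limsup_n\bar P_\varepsilon(\theta_0\in C_\alpha(\Pi_n'))\le P(\alpha/2\le U_\varepsilon\le1-\alpha/2). \tag{18}$$

We show that the right side tends to zero with $\varepsilon$. Put $\varrho=\varepsilon^{-(2-2\mathsf h)/(2-\mathsf h)}$ and $s=\varepsilon\varrho$, so that $\varrho\to\infty$ and $s\to0$. By self-similarity, the process $y\mapsto(\mathbb B-\Gamma_\varepsilon)(\varrho y)$ has the law of

$$y\mapsto\varrho^{\mathsf h}\{\mathbb B(y)-s^{-2}\Gamma_1(sy)\}.$$

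The function $s^{-2}\Gamma_1(sy)$ converges locally uniformly to $c_0y^2$ for some $c_0>0$, and it stays above $c\min(y^2,|y|^{2\mathsf h})$. Laplace's method shows that, in law,

$$\varrho^{-\mathsf h}\log\frac{U_\varepsilon}{1-U_\varepsilon}\ \longrightarrow\ \max_{y\le0}\{\mathbb B(y)-c_0y^2\}-\max_{y\ge0}\{\mathbb B(y)-c_0y^2\}.$$

Both maxima are positive, by the law of the iterated logarithm at zero. A continuous Gaussian process on $\mathbb R$ with nondegenerate increments almost surely does not attain its supremum at two points [13, Lemma 2.6]. So the limit is almost surely nonzero, and the right side of (18) tends to zero.

Choose $R$ with $\pi^{\beta,A}(\mathcal F(R))\ge1/2$. Once $\varepsilon r\ge1$, truncation keeps a curve in $\mathcal F(R)$. The smallest coverage over $\mathcal F(R)$ is then at most $2\bar P_\varepsilon(\theta_0\in C_\alpha(\Pi_n'))$. Let $n\to\infty$ and then $\varepsilon\to0$. □

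## 5 Appendix, checking condition (S) and the rate for the curve

*Condition (S).* Under $\pi^{\beta,A}$, the variables $k^{1+2\beta}|f_k|^2/A$ are independent standard exponentials. An average of $k_1$ of them deviates from 1 by more than $\epsilon\in(0,1)$ with probability at most $2e^{-c\epsilon^2k_1}$. These bounds are summable over $k_0\ge2$ and $k_1\ge\log^2k_0$, so (S) holds almost surely by the Borel–Cantelli lemma.

A Brownian bridge minus its mean has law $\pi^{1/2,A}$ with $A=1/(4\pi^2)$. For almost every such path, Theorem 2(ii) holds with $\mathcal I_n=(n/2)^{3/2}$. This agrees with the information in [15] as the correlation tends to one.

*Proof of Proposition 2.* By (12) it suffices to work on $\Omega_n$ and with $t\in\mathcal T$. Given $t$ and $w_j$, the posterior coordinates $\sqrt{2n}f_k$, $k\in B_j$, are complex normal with mean $w_ju_k(t)$ and variance $w_j$. Also $E[w_j\,|\,t,X]=\psi'(Q_j(t))$. Let $\mathcal R_j$ be the conditional posterior mean of $\sum_{B_j}|\sqrt{2n}f_k-a_k|^2$.

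If $S_j\le\ell$, we use

$$\mathcal R_j\le2S_j+(2Q_j(t)+\ell)\,\psi'(Q_j(t)).$$

The bounds of Step 4 extend from the grid by Lipschitz continuity. For an inactive block, the last term is at most $1/n$ by Lemma 1(b). For an active block it is at most $3(Q_j(t)-\ell)\le CS_j$, by Lemma 1 and (4).

If $S_j>\ell$, the block is active with $\hat w_j\ge1/3$, and

$$\mathcal R_j\le3\{1-\psi'(Q_j(t))\}Q_j(t)+3\sum_{B_j}|u_k(t)-u_k|^2+3\sum_{B_j}|\xi_k|^2+\ell.$$

The first term is $O(\ell)$ by Lemma 1(c), and the third is $O(\ell)$ by (a). For the second, $\sum_{B_j}|u_k(t)-u_k|^2=\sum_{B_j}|z_k|^2c_k\le18h_j+4\ell\le C\ell$. So $\mathcal R_j\le C\ell$.

The conditional posterior mean of $n\|f-f_0\|_2^2$ is therefore at most

$$C\sum_{j\le J}\min(S_j,\ell)+\sum_{k>J\ell}|a_k|^2+1.$$

Splitting the sum at frequency $n^{1/(1+2\beta)}$ bounds this by $Cn^{1/(1+2\beta)}$. Markov's inequality concludes the proof. □
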